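# Causality Networks Of Fair Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causality network records how well the past of each data stream predicts the next symbol of every other, and it is tempting to read it as a map of leaders and followers. We ask which networks can occur when each stream, observed alone, is a sequence of fair coin tosses. Influence is measured by Chattopadhyay's coefficient of causal dependence. For up to five streams, the closure of the set of possible networks is exactly the acyclic subgraph polytope, so every network is a mixture of hierarchies. This fails for six streams, and for many streams it fails as badly as it can. We construct $n$ fair coins whose strong links all have coefficient $1-O((\log\log n)^2/\log n)$, although no ranking of the streams agrees with more than $1/2+o(1)$ of these links. Links of strength $1-o(1/(\log n\log\log n))$, in contrast, can always be ranked almost perfectly. All our networks are approached by systems with finite crossed automata, and the same threshold holds for transfer entropy.

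## I. Motivation

Causes precede their effects. If the past of one stream predicts another almost perfectly, the first seems to run ahead of the second, and many such observations ought to add up to a ranking of the streams. Do they?

### A. The Coefficient Of Causal Dependence

Chattopadhyay [1] models the influence of a stationary stream $X^i$ on a stream $X^j$ by a crossed probabilistic automaton (XPFSA). This machine reads the history of $X^i$ and outputs the distribution of the next symbol of $X^j$. The influence is summarized by

$$\gamma^i_j=1-\frac{H(X^j_0\mid X^i_{<0})}{H(X^j_0)},\tag{1}$$

where we take the average over histories in [1] in the limit of long histories. The matrix $(\gamma^i_j)_{i\ne j}$ is the *causality network*. While [1] is concerned with inferring this matrix, we ask which matrices there are to be inferred.

### B. Why Fair Coins

Eq. (1) does not condition on the past of the target. Identical copies of a slowly switching symmetric Markov chain therefore have all coefficients near $1$, merely because the chain predicts itself. This effect disappears when every stream is a fair coin, that is, an i.i.d. sequence of uniform bits. The worked example in [1] is of this kind: two fair coins with coefficients $0$ and $0.2781$. We study the same situation for $n$ streams.

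### C. Earlier Work

For two coins, the conservation law for directed information [2] implies $\gamma^1_2+\gamma^2_1\le1$. Further identities and inequalities for feedback loops appear in [3], [4]. Our entropy bounds use the same chain-rule methods, but our main concern is the converse problem of constructing streams with a prescribed network. Jahn and Janzing [5] study the compatibility of bivariate causal statements in linear structural models with a given causal order.

The acyclic subgraph polytope, with its cycle, fence and Möbius ladder inequalities, was studied by Grötschel, Jünger and Reinelt [6]. Newman and Vempala [7] showed that its standard linear relaxations can be off by a factor approaching $2$. That result concerns solutions of linear inequalities, which need not come from any process. The closest use of the polytope in a causal setting is by Tselentis and Baumeler [8]. They show that it governs signalling between parties whose events lie in a random partial order. We know of no earlier work on which networks (1) are realizable.

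## II. Contribution Of The Present Work

Let $\Gamma_n$ be the closure of the set of causality networks of $n$ fair coins. We prove the following.

1. $\Gamma_n$ is convex and is closed under decreasing coefficients. Each of its points is a limit of networks with finite XPFSAs.
2. For $n\le5$, a matrix with entries in $[0,1]$ lies in $\Gamma_n$ exactly when the deficits $1-\gamma^i_j$ add up to at least $1$ around every directed cycle. Equivalently, it is a mixture of acyclic digraphs. Both descriptions fail for every $n\ge6$.
3. The cycle condition describes the networks supported on a given graph exactly when that graph has no $K_{3,3}$ minor.
4. Links of strength $1-\epsilon$ can be ranked almost perfectly when $\epsilon\ll 1/(\log n\log\log n)$. When $\epsilon\ge C(\log\log n)^2/\log n$, the best ranking can be asymptotically no better than a random one.

The last statement is the main result. We do not obtain an exact description of $\Gamma_n$ for $n\ge6$.

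### A. Organization

Section III reduces the problem to finite strings, and Section IV derives necessary conditions. Section V treats small and sparse networks. Section VI gives the main construction, and Section VII applies it to rankings. Section VIII concludes.

## III. Coin Systems & Crossed Automata

**Notation 1.** Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. Network matrices are indexed by ordered pairs of distinct elements of $[n]$.

**Definition 1 (Coin System).** A coin system is a jointly stationary ergodic family of binary streams $X^i=(X^i_t)_{t\in\mathbb Z}$, $i\in[n]$, each of which is a fair coin. Its network is $\gamma^i_j=1-H(X^j_0\mid X^i_{<0})$. The closure of the set of these networks is $\Gamma_n$.

**Definition 2 (Finite Memory).** A coin system has finite memory if, for some $R$ and all $i\ne j$, the law of $X^j_0$ given $X^i_{<0}$ depends only on $X^i_{-R},\dots,X^i_{-1}$.

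In such a system, histories of length at least $R$ with the same last $R$ symbols are cross-Nerode equivalent in the sense of [1]. Hence all the XPFSAs are finite.

**Definition 3 (Block Model).** A block model of length $L$ is a family of jointly distributed strings $Y^1,\dots,Y^n$, each uniform on $\{0,1\}^L$. Its network is

$$g^i_j=1-\frac1L\sum_{t=1}^L H(Y^j_t\mid Y^i_{<t}).$$

Concatenating independent block models averages their networks in proportion to their lengths. In particular, a block model can be made arbitrarily long without changing its network.

**Lemma 1 (Continuity).** *Let $B,B'$ be bits and $W,W'$ discrete random variables. If the laws of $(B,W)$ and $(B',W')$ are at total variation distance $\eta$, then $|H(B\mid W)-H(B'\mid W')|\le\eta+h_2(\eta)$, where $h_2$ is the binary entropy function.*

*Proof.* Couple the pairs so that they agree outside an event $F$ of probability $\eta$. Further conditioning on $1_F$ lowers each entropy by an amount in $[0,h_2(\eta)]$. The resulting entropies differ only in their contributions from $F$, which lie in $[0,\eta]$. ∎

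Repeating a block model periodically does not give a stationary system. A random phase restores stationarity, but a fair coin cannot reveal that phase to its observer. We therefore position the blocks using the marker method of symbolic dynamics [9].

**Theorem 1 (Finite-State Realization).** *$\Gamma_n$ is the closure of the set of networks of block models. Every point of $\Gamma_n$ is a limit of networks of finite-memory coin systems.*

*Proof.* The first $L$ symbols of a coin system form a block model. By stationarity, $H(X^j_t\mid X^i_1,\dots,X^i_{t-1})$ decreases to $H(X^j_0\mid X^i_{<0})$. So the networks of these block models converge to $\gamma$.

Conversely, let $Y$ be a block model with network $g$. We let $L\to\infty$ with $g$ fixed, and construct finite-memory coin systems whose networks tend to $g$.

*Step 1: Removing long runs.* Put $m=\lceil\sqrt L\rceil$, and assume $2m\le L$. Let $G$ be the set of $L$-bit words without $m$ consecutive ones. Set $\tilde Y^i=Y^i$ if $Y^i\in G$, and otherwise let $\tilde Y^i$ be an independent uniform element of $G$. Each $\tilde Y^i$ is uniform on $G$, and $\Pr(\tilde Y\ne Y)\le nL2^{-m}=o(1)$.

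*Step 2: Marks and cells.* Let $Z$ be a fair coin, and let $J$ be an integer to be chosen later. Call $s$ a *mark* if $Z_{s-2m+1}=\dots=Z_s=1$. Between consecutive marks $s<s'$, the *cells* are those intervals $(s+(c-1)L,\,s+cL]$, $1\le c\le J$, that end before $s'$. A cell is *active* if it has an adjacent cell on each side and all three carry words of $G$. Let $S$ consist of the set of active cells together with the values of $Z$ outside them.

Overwriting active cells by words of $G$ changes no mark. Indeed, a window of length $2m$ that meets an active cell lies within two adjacent cells, both of which carry words of $G$ before and after the change. Such a window cannot consist of ones. It follows that the cells, the active cells and $S$ are also unchanged.

The law of $Z$ is invariant under permutations of the words on any fixed finite set of positions. Hence, given $S$, the contents of the active cells are independent and uniform on $G$.

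*Step 3: The streams.* Attach an independent copy of $\tilde Y$ to every time point. Obtain $X^i$ from $Z$ by overwriting each active cell with the $i$th string of the copy attached to its first position. By Step 2, $X^i$ is a fair coin with the same marks and active cells as $Z$.

Whether time $0$ lies in an active cell, and in which one, can be read from the window $[-R,R]$, where $R=(J+2)L$. The system is thus a sliding-window function of an i.i.d. process, so it is stationary and ergodic.

Moreover, the law of $X^j_0$ given all of $X^i$ depends only on $X^i_{[-R,R]}$. Outside the active cells $X^j_0=X^i_0$, and inside one the law is determined by the content of that cell in $X^i$. Averaging over $X^i_{\ge0}$, which is independent of $X^i_{<0}$, proves finite memory.

*Step 4: The coefficients.* Let $E$ be the event that $0$ lies in an active cell. It occurs whenever $Z$ has no run of $m$ ones in $[-3L,3L]$ and has a mark in $[-(J-1)L,-1]$. Choosing $J=J(L)$ large gives $\Pr(E)=1-o(1)$.

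Let $s$ be the last mark before $0$, and define $\tau\in[L]$ by $\tau\equiv-s \pmod L$. Then $\tau$ is a function of $X^i_{<0}$. On $E$ it is the position of $0$ in its cell, which is uniform on $[L]$ given $E$, by stationarity.

Let $T$ be uniform on $[L]$ and independent of everything else. The law of $(\tau,X^i_{(-\tau,0)},X^j_0)$ is then within $o(1)$ of that of $(T,Y^i_{<T},Y^j_T)$. Lemma 1 gives

$$H(X^j_0\mid X^i_{<0})\le H(X^j_0\mid \tau,X^i_{(-\tau,0)})=1-g^i_j+o(1).$$

Distinct active cells are independent given $S$. So, again by Lemma 1,

$$H(X^j_0\mid X^i_{<0})\ge H(X^j_0\mid X^i_{<0},S)\ge\Pr(E)\,H(\tilde Y^j_T\mid T,\tilde Y^i_{<T})=1-g^i_j-o(1).\qquad∎$$

**Lemma 2 (Convexity & Weakening Of Links).** *$\Gamma_n$ is convex. If $\gamma\in\Gamma_n$ and $0\le\gamma'\le\gamma$ entrywise, then $\gamma'\in\Gamma_n$.*

*Proof.* Convexity follows from concatenation and Theorem 1. It therefore suffices to show that the entries of a block network outside any set $F$ of pairs can be replaced by zeros.

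Take independent fair bits $\kappa_1,\dots,\kappa_n$, independent of the block model $Y$. Add $\kappa_i$ modulo $2$ to every bit of $Y^i$, and prefix a header of $n$ bits. The $j$th header bit is $\kappa_j$ if $j=i$ or $(i,j)\in F$, and is a fresh fair bit otherwise. Each new string is uniform.

If $(i,j)\in F$, the header of $i$ contains both keys. The entropy term at position $n+t$ is then $H(Y^j_t\mid Y^i_{<t})$. If $(i,j)\notin F$, then $\kappa_j$ is independent of the pair formed by $Y^j$ and the new $i$th string, so this term is $1$. The headers become negligible as $L\to\infty$. ∎

**Corollary 1 (To Theorem 1: Emission In Rounds).** *Suppose $n$ fair coins are emitted in rounds of $N$ bits. Suppose that for some $K$ and all $i\ne j$, in every round at least $\theta^i_jN$ bits of coin $j$ are functions of the preceding $K$ rounds of coin $i$, where $\theta^i_j\ge0$. Then $\theta\in\Gamma_n$.*

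*Proof.* Any $T>K$ consecutive rounds form a block model with $g\ge(1-K/T)\theta$. Apply Theorem 1 and Lemma 2, and let $T\to\infty$. ∎

## IV. Constraints From Entropy

**Notation 2.** For jointly stationary binary streams and disjoint sets $I,K\subseteq[n]$, put

$$h(I)=H(X^I_0\mid X^I_{<0}),\qquad d(I,K)=H(X^K_0\mid X^{I\cup K}_{<0}).$$

The entropy rate $h(I)$ is nondecreasing in $I$. In a coin system, $h(i)=1$ and $d(i,j)\le1-\gamma^i_j$.

**Lemma 3 (Triangles, Cycles & Fences).** *For jointly stationary binary streams:*

1. *$d(i,k)\le d(i,j)+d(j,k)$ for distinct $i,j,k$.*
2. *If $C$ is a directed cycle with vertex set $I$, then $\sum_{(i,j)\in C}d(i,j)\ge h(I)$.*
3. *If $a_1,\dots,a_k,b_1,\dots,b_k$ are distinct and $A=\{a_1,\dots,a_k\}$, then*
$$\sum_i d(a_i,b_i)+\sum_{i\ne j}d(b_i,a_j)\ge(k-1)\,h(A).$$

*Proof.* The chain rule gives

$$d(I,K)=h(I\cup K)-H(X^I_0\mid X^I_{<0},X^K_{\le0}).\tag{2}$$

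Thus $d(I,K)$ is nondecreasing in $K$. Hence $d(i,k)\le d(i,\{j,k\})\le d(i,j)+d(j,k)$, which is statement 1).

For statement 2), we have $h(I)\le\sum_{j\in I}H(X^j_0\mid X^I_{<0})\le\sum_{(i,j)\in C}d(i,j)$.

For statement 3), let $e_i=H(X^{a_i}_0\mid X^A_{<0},X^{A\setminus\{a_i\}}_0)$. The chain rule gives $\sum_ie_i\le h(A)$, and also

$$H(X^A_0\mid X^A_{<0},X^{b_i}_{\le0})\le e_i+\sum_{j\ne i}d(b_i,a_j).$$

By Eq. (2),

$$d(a_i,b_i)\ge d(A,b_i)\ge h(A)-e_i-\sum_{j\ne i}d(b_i,a_j).$$

Summing over $i$ proves the statement. ∎

**Definition 4 (Two Polytopes).** $\mathcal A_n$ is the convex hull of the adjacency matrices of acyclic digraphs on $[n]$. $\mathcal C_n$ is the set of matrices $x$ with entries in $[0,1]$ such that $\sum_{(i,j)\in C}(1-x^i_j)\ge1$ for every directed cycle $C$, including those of length two.

**Theorem 2 (Inner & Outer Bounds).** $\mathcal A_n\subseteq\Gamma_n\subseteq\mathcal C_n$.

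*Proof.* For a permutation $\pi$ of $[n]$ and a fair coin $Z$, put $X^i_t=Z_{t-\pi(i)}$. Then $\gamma^i_j$ is $1$ if $\pi(i)<\pi(j)$ and $0$ otherwise. Lemma 2 now gives the first inclusion. Statement 2) of Lemma 3 gives the second. ∎

## V. Small & Sparse Networks

We use a theorem of Barahona, Fonlupt and Mahjoub [10]: *if the underlying graph of a digraph has no $K_{3,3}$ minor, then the convex hull of its acyclic arc sets is defined by the bounds $0\le x\le1$ and the cycle inequalities.* Opposite arcs cause no difficulty, since one of them may be subdivided.

A matrix is *supported on* an undirected graph $G$ if $x^i_j=0$ whenever $ij$ is not an edge.

**Theorem 3 (When Cycles Are The Only Obstruction).** *For a graph $G$ on $[n]$, the following are equivalent:*

1. *Every matrix in $\mathcal C_n$ supported on $G$ lies in $\Gamma_n$.*
2. *$G$ has no $K_{3,3}$ minor.*

*When they hold, all these matrices lie in $\mathcal A_n$.*

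*Proof.* Under 2), the cited theorem places these matrices in $\mathcal A_n\subseteq\Gamma_n$.

Suppose 2) fails. Since $K_{3,3}$ is cubic, $G$ contains a subdivision of it, with sides $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$. Direct its nine paths from $a_i$ to $b_i$, and from $b_i$ to $a_j$ for $j\ne i$. Give weight $1/2$ to one arc on each path from $a_i$ to $b_i$. Give weight $1$ to the other arcs of the nine paths, and weight $0$ to all remaining pairs.

A directed cycle with positive weights uses at least two arcs of weight $1/2$, so this matrix lies in $\mathcal C_n$. Its deficits on the nine paths total $3/2$. By statements 1) and 3) of Lemma 3, they total at least $2$ at every point of $\Gamma_n$. So 1) fails. ∎

**Theorem 4 (Five Coins & Six Coins).** *If $n\le5$, then $\mathcal A_n=\Gamma_n=\mathcal C_n$. If $n\ge6$, then $\mathcal A_n\subsetneq\Gamma_n\subsetneq\mathcal C_n$.*

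*Proof.* Theorems 2 and 3, with $G=K_n$, give everything except $\mathcal A_n\ne\Gamma_n$ for $n\ge6$. It suffices to treat $n=6$, since independent coins may be added.

Let $u,v$ be independent fair coins, and let $w_s=u_s\oplus v_s$. Any two of $u_s,v_s,w_s$ are independent and determine the third. Each stream below is therefore a fair coin.

| Stream | Emits in round $s$ | Its earlier rounds determine |
|---|---|---|
| 1 | $u_s,\ v_{s-2}$ | $u$ up to $s-1$; all three up to $s-3$ |
| 2 | $v_s,\ u_{s-2}$ | $v$ up to $s-1$; all three up to $s-3$ |
| 3 | $u_{s-1},\ w_{s-4}$ | $u$ up to $s-2$; all three up to $s-5$ |
| 4 | $v_{s-1},\ w_{s-4}$ | $v$ up to $s-2$; all three up to $s-5$ |
| 5 | $w_{s-3},\ u_{s-6}$ | $w$ up to $s-4$; all three up to $s-7$ |
| 6 | $u_{s-5},\ v_{s-5}$ | all three up to $s-6$ |

By Corollary 1, $\Gamma_6$ contains the matrix with

- weight $1$ on $1\to3,\ 1\to5,\ 2\to4,\ 2\to5,\ 3\to6,\ 4\to6$;
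- weight $1/2$ on $3\to2,\ 4\to1,\ 5\to3,\ 5\to4,\ 6\to5$;
- weight $0$ elsewhere.

The eleven weights total $17/2$. These arcs contain the five directed cycles

$$(1,3,2,4),\quad(1,5,4),\quad(2,5,3),\quad(5,3,6),\quad(5,4,6),$$

and no arc lies on more than two of them. An acyclic digraph must therefore omit at least three of the eleven arcs. So the total is at most $8$ throughout $\mathcal A_6$. ∎

**Remark 1.** The violated inequality is of the Möbius ladder type [6]. The bit $u\oplus v$ plays the role it has in the butterfly example of network coding [11].

## VI. A Network Without Leaders

We now build a digraph with no good ranking, and then place a fair coin at each vertex so that every arc is an almost perfect predictor.

**Notation 3.** Let $M\ge4$ be a power of two, and put $q=M^2=2^r$. Let $\lambda$ generate $\mathbb F_q^\times$. Let $\mathcal H$ be the space of Hankel matrices $B=(b_{i+j})_{0\le i,j<M}$ over $\mathbb F_q$, which has dimension $2M-1$. For $x\in\mathbb F_q$, put

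$$u_x=(1,x,\dots,x^{M-1})^{\mathsf T},\qquad E_x=u_xu_x^{\mathsf T}\in\mathcal H.$$

### A. The Digraph

**Definition 5 (Hankel Digraph).** The digraph $D_0$ has vertex set $\mathcal H\times\mathbb F_q$ and arcs

$$\big(\lambda(B+aE_x),\,y\big)\longrightarrow(B,x)\qquad(B\in\mathcal H;\ a,x,y\in\mathbb F_q).$$

The digraph $D_M$ is the subgraph induced on the vertices whose matrix is invertible.

$D_0$ has $q^{2M}=M^{4M}$ vertices. A loop at $(B,x)$ forces $B$ to be a multiple of the rank-one matrix $E_x$, so $D_M$ has no loops.

**Definition 6 (Agreement).** For a digraph $D$ with at least one arc, $\operatorname{agr}(D)$ is the largest fraction of its arcs that point forward in a linear order of its vertices.

For loopless $D$, a random order shows that $\operatorname{agr}(D)\ge1/2$. The Fourier computation in the next proof is the one behind the small-bias spaces of [12].

**Lemma 4 (No Good Ranking).** $\operatorname{agr}(D_M)\le\frac12+O(r/\sqrt M)$.

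*Proof.* All norms are $L^2$ norms for the uniform probability measure. For a real function $f$ on the vertices of $D_0$, let $Pf(v)$ be its average over the in-neighbors of $v$.

Suppose $f$ has mean zero, and put $\bar f(B)=\mathbb E_yf(\lambda B,y)$. Then $\bar f$ has mean zero, $\|\bar f\|\le\|f\|$, and

$$Pf(B,x)=\mathbb E_a\,\bar f(B+aE_x).$$

The characters of $\mathcal H$ are $\chi_p(B)=(-1)^{\operatorname{Tr}\sum_kp_kb_k}$, indexed by polynomials $p(z)=\sum_kp_kz^k$ over $\mathbb F_q$ of degree at most $2M-2$. Here $\operatorname{Tr}$ is the trace to $\mathbb F_2$. We have $\chi_p(aE_x)=(-1)^{\operatorname{Tr}(ap(x))}$. Writing $\bar f=\sum_{p\ne0}c_p\chi_p$, we obtain

$$Pf(B,x)=\sum_{p\ne0,\ p(x)=0}c_p\chi_p(B).$$

A nonzero $p$ has fewer than $2M$ roots, so

$$\|Pf\|^2=\sum_{p\ne0}c_p^2\,\Pr_x\big(p(x)=0\big)\le\sigma^2\|f\|^2,\qquad\sigma=\sqrt{2/M}.$$

Let $S,T$ be vertex sets, each of density $\mu$. Applying this bound to $f=1_S-\mu$ shows that the fraction of arcs going from $S$ to $T$ is

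$$\langle1_T,P1_S\rangle\ge\mu^2-\sigma\mu.$$

Fix a linear order of the vertices of $D_0$, and bisect it recursively $r$ times. Level $l$ creates $2^{l-1}$ pairs of sibling intervals, each interval of density $2^{-l}$. Arcs from a later sibling to an earlier one point backward, and no arc is counted twice. The backward fraction is therefore at least

$$\sum_{l=1}^r2^{l-1}\big(4^{-l}-\sigma2^{-l}\big)=\tfrac12\big(1-2^{-r}-r\sigma\big).$$

Finally, $\det B$ is a polynomial of degree $M$ on $\mathcal H$, and it is nonzero at the antidiagonal permutation matrix. By the Schwartz–Zippel lemma, it vanishes on at most a fraction $M/q=1/M$ of $\mathcal H$. Each end of a uniform arc of $D_0$ is a uniform vertex, so $D_M$ retains at least a fraction $1-2/M$ of the arcs. Extending an order of $D_M$ to $D_0$ gives

$$\operatorname{agr}(D_M)\le\frac{1+2^{-r}+r\sigma}{2(1-2/M)}.\qquad∎$$

### B. The Streams

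Each stream will show $q-1$ linear views of a common source, at $q-1$ different delays. Views belonging to different multiples of $B$ must be independent, while a rank-one change of $B$ must alter a view only slightly. The Frobenius-twisted tensor product, familiar from Steinberg's work [13], has both properties.

For a matrix $A$ over $\mathbb F_q$, let $A^{[j]}$ be obtained by raising every entry to the power $2^j$. Define

$$\Phi(A)=A^{[0]}\otimes A^{[1]}\otimes\dots\otimes A^{[r-1]},\qquad W(B)=\Phi\big([\,I\mid B\,]\big).$$

Since $z\mapsto z^{2^j}$ is a field automorphism, $\Phi(AA')=\Phi(A)\Phi(A')$. The row of $\Phi(A)$ indexed by $(i_0,\dots,i_{r-1})$ depends only on rows $i_0,\dots,i_{r-1}$ of $A$. The matrix $W(B)$ has $M^r$ rows and $(2M)^r=qM^r$ columns.

**Lemma 5 (Independent Views).** *Let $B$ be invertible, and let $U$ be uniform on $\mathbb F_q^{qM^r}$. Then the vectors $W(\lambda^kB)U$, $1\le k\le q-1$, are independent and uniform.*

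*Proof.* For $e=\sum_{j<r}e_j2^j$ with $e_j\in\{0,1\}$, put $C_e=\bigotimes_j(B^{[j]})^{e_j}$. This matrix is invertible. Since $(cB)^{[j]}=c^{2^j}B^{[j]}$, a permutation of columns that does not depend on $c$ brings $W(cB)$ to the form

$$[\,C_0\mid cC_1\mid c^2C_2\mid\dots\mid c^{q-1}C_{q-1}\,].$$

Stacking these matrices for $c=\lambda^k$ gives $(V\otimes I)\operatorname{diag}(C_0,\dots,C_{q-1})$, where $V=(\lambda^{ke})_{k,e}$. The matrix $V$ is a $(q-1)\times q$ Vandermonde matrix with distinct nodes. So the stack has full row rank. ∎

**Lemma 6 (Every Arc Is A Strong Link).** *Let $\theta=\big(1-\frac1{q-1}\big)\big(1-\frac1M\big)^r$, so that $\theta>1-\frac{r+1}M$. If $D_M$ has $n$ vertices, then $\theta$ times its adjacency matrix lies in $\Gamma_n$.*

*Proof.* For each $x$, choose an invertible $M\times M$ matrix $Q_x$ whose first $M-1$ rows annihilate $u_x$. Let $U_s$, $s\in\mathbb Z$, be independent and uniform on $\mathbb F_q^{qM^r}$. In round $s$, the vertex $(B,x)$ emits the vectors

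$$Y^{B,x}_{s,k}=\Phi(Q_x)\,W(\lambda^kB)\,U_{s-k},\qquad k=1,\dots,q-1.$$

Each field element is written as $r$ bits in a fixed basis.

Group the vectors emitted by one vertex according to $s-k$. Different groups are independent. Within a group, Lemma 5 and the invertibility of $\Phi(Q_x)$ show that the vectors are independent and uniform. Every vertex therefore emits a fair coin.

Now consider an arc $(B',y)\to(B,x)$, with $B'=\lambda(B+aE_x)$, and let $k\ge2$. In round $s-1$ the tail emitted

$$Y^{B',y}_{s-1,k-1}=\Phi(Q_y)\,W\big(\lambda^k(B+aE_x)\big)\,U_{s-k}.$$

Multiplying by $\Phi(Q_xQ_y^{-1})$ turns this into

$$\Phi\big(Q_x[\,I\mid\lambda^k(B+aE_x)\,]\big)\,U_{s-k}.\tag{3}$$

In round $s$ the head emits

$$Y^{B,x}_{s,k}=\Phi\big(Q_x[\,I\mid\lambda^kB\,]\big)\,U_{s-k}.\tag{4}$$

The first $M-1$ rows of $Q_xE_x$ vanish, so the arguments of $\Phi$ in (3) and (4) agree in these rows. The two vectors thus agree in $(M-1)^r$ specified coordinates out of $M^r$.

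This holds for $q-2$ of the $q-1$ values of $k$. Hence a fraction $\theta$ of the bits in each round of the head are functions of the previous round of the tail. Corollary 1 applies. ∎

## VII. Application To Ranking Data Streams

Suppose an analyst keeps only links of strength at least $1-\epsilon$ and ranks the streams to agree with as many of them as possible. We determine how strong the links must be for this to succeed.

**Definition 7 (Guaranteed Agreement).** Let $\rho(n,\epsilon)$ be the minimum of $\operatorname{agr}(D)$ over all digraphs $D$ on $[n]$, with at least one arc, for which some coin system has $\gamma^i_j\ge1-\epsilon$ on every arc of $D$.

We use Seymour's theorem [14], in the form given in [15]: *if the arcs of an $n$-vertex digraph have nonnegative lengths $\ell_e$, and every directed cycle has length at least $1$, then deleting $O(\log n\log\log n)\sum_e\ell_e$ suitably chosen arcs makes it acyclic.*

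**Theorem 5 (Ranking Threshold).** *There is a constant $C$ such that, for all sufficiently large $n$:*

1. *For every $\epsilon\ge0$,*
$$\rho(n,\epsilon)\ge1-C\epsilon\log n\log\log n.$$
2. *For every $\epsilon\ge C(\log\log n)^2/\log n$,*
$$\rho(n,\epsilon)\le\frac12+C\,\frac{(\log\log n)^{3/2}}{\sqrt{\log n}}.$$

*Statement 2) is witnessed by a digraph $D$ and finite-memory coin systems whose coefficients outside $D$ are arbitrarily small.*

*Proof.* For statement 1), give each arc of $D$ length $\epsilon$. By Theorem 2, every directed cycle has length at least $1$. Delete the arcs supplied by Seymour's theorem, and sort what remains topologically.

For statement 2), let $M$ be the largest power of two with $M^{4M}\le n$. Then $M=\Theta(\log n/\log\log n)$ and $r=O(\log\log n)$. Let $D$ be $D_M$, padded to $n$ vertices with isolated vertices that carry independent coins.

By Lemma 6 and Theorem 1, there are finite-memory coin systems with coefficients arbitrarily close to $\theta$ on $D$ and to $0$ elsewhere. Their deficits on $D$ can therefore be made smaller than

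$$\frac{r+1}M=O\!\left(\frac{(\log\log n)^2}{\log n}\right).$$

Lemma 4 gives the stated bound on $\operatorname{agr}(D)$. ∎

**Corollary 2 (To Theorem 5: The Largest Possible Gap).** *The least $c_n$ with $\Gamma_n\subseteq c_n\mathcal A_n$ tends to $2$.*

*Proof.* Averaging a linear order with its reverse gives the matrix with all entries $1/2$. Since $\mathcal A_n$ is closed under decreasing entries, $c_n\le2$. For the digraph $D$ above, the average entry on its arcs reaches $1-o(1)$ in $\Gamma_n$, and is at most $1/2+o(1)$ in $\mathcal A_n$. ∎

Thus the factor $2$ found in [7] for linear relaxations is already approached by networks of fair coins.

**Corollary 3 (To Theorem 5: Transfer Entropy).** *Both bounds of Theorem 5 remain valid if $\gamma^i_j$ is replaced by the transfer entropy [16]*

$$T^i_j=I(X^j_0;X^i_{<0}\mid X^j_{<0}),$$

*and coin systems are replaced by arbitrary jointly stationary binary streams.*

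*Proof.* We have $1-T^i_j=(1-h(j))+d(i,j)$, and both terms are nonnegative. By statement 2) of Lemma 3, these deficits sum to at least $(1-h(j_0))+h(j_0)=1$ around any cycle through a vertex $j_0$. The proof of the first bound is then unchanged. The second bound follows because $T^i_j\ge\gamma^i_j$ in a coin system. ∎

**Remark 2 (Subnetworks Look Orderly).** In the system constructed for Theorem 5, choose any set of at most $n^{1/(\log\log n)^4}$ streams. Statement 1) of that theorem gives a ranking of this set that agrees with all but an $O(1/\log\log n)$ fraction of the arcs of $D$ within it. Every such subnetwork has a nearly perfect hierarchy, although the whole network has none.

## VIII. Conclusion

Among five fair coins, every causality network is a mixture of hierarchies. Among six, linear coding produces networks that are not. Among $n$, near-perfect prediction guarantees a meaningful ranking only when the deficit falls below a threshold of $(\log n)^{-1+o(1)}$. This happens with exact coefficients and finite crossed automata, so it is not an effect of estimation error. The automata we construct are very large, however, and we have not examined the effect of bounding their size.

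Two questions remain: whether the factor $(\log\log n)^3$ between our two thresholds can be closed, and whether $\Gamma_n$ is a polytope for $n\ge6$.
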